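# Learning Multi-Follower Bayesian Stackelberg Games from Actions: A Phase Transition at the Tree Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $L$ actions repeatedly commits to a mixed strategy against $n$ followers, each with one of $K$ private types. Payoffs are known and there are no externalities among followers. The type distribution is unknown, and only best responses are observed. We determine how much dependence the leader can tolerate when the types form a pairwise Markov random field on a known network of maximum degree $\Delta\ge3$, with interactions of strength at most $\beta>0$.

For large $n$ and $2^{-n}\le\varepsilon\le1/10$, the worst-case number of rounds needed to reach average regret $\varepsilon$ is
$$(n/\varepsilon)^{\Theta(\log K)}\ \text{ if }(\Delta-1)\tanh\beta<1,\qquad K^{\Theta(n)}\ \text{ if }(\Delta-1)\tanh\beta>1,$$
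with constants depending only on $\Delta$ and $\beta$. Thus the tree uniqueness threshold, known as a computational boundary for approximate counting, is an information-theoretic boundary for regret. Below it, we obtain regret $O(nT^{1-c/\log K})$ for every leader objective, by an algorithm that is not computationally efficient. The lower bounds are unconditional and exclude $\mathrm{poly}(n,K,L)\sqrt T$ regret for every $\beta>0$. The case of equality remains open.

## 1 Introduction

A platform that sets a policy for many users sees what the users do, but not why they do it. Personnat, Lin, Hossain and Parkes (2026) formalized this as online learning in a multi-follower Bayesian Stackelberg game. When types are revealed after each round, they obtain regret $\tilde O(\sqrt{LT})$ under any joint type distribution. When only actions are revealed, their bounds are exponential in either $n$ or $L$. They ask whether $\mathrm{poly}(n,K,L)\sqrt T$ regret is possible.

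The underlying question is which populations a leader can learn to lead. Their paper considers two models, independent types and arbitrarily correlated types. A standard model between the two lets each follower's type interact with a few neighbors in a network. It has only $O(nK^2)$ parameters, so one might expect it to be easy to learn. However, each commitment shows a different coarsening of the type profile, and there can be exponentially many coarsenings. The issue is whether the responses to a few commitments predict the responses to all the others.

**Our Contributions:** We show that the answer changes abruptly at the interaction strength
$$\beta_c=\operatorname{artanh}\frac1{\Delta-1},$$
the uniqueness threshold of the Ising model on the $\Delta$-regular tree. It corresponds to a conditional odds ratio of $(\Delta/(\Delta-2))^2$ between neighbors. Table 1 lists the bounds.

**Table 1.** Worst-case number of rounds to reach average regret $\varepsilon\le1/10$ under action feedback, for fixed $\Delta\ge3$ and $\beta$, large $n$, and any $K\ge2$.

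| | $0<\beta<\beta_c$ | $\beta>\beta_c$ |
|---|---|---|
| Known network, $\varepsilon\ge2^{-n}$ | $(n/\varepsilon)^{\Theta(\log K)}$ | $K^{\Theta(n)}$ |
| Unknown network, $\varepsilon\ge2^{-\sqrt n}$ | $(nK)^{\Theta(\log(n/\varepsilon))}$ | $K^{\Theta(n)}$ |

Section 3 proves that, below $\beta_c$, the joint response of all followers is approximately determined by the responses of connected groups of logarithmic size. Section 4 derives an algorithm whose learning time is polynomial for fixed $K$ and a known network. It also shows that the exponent $\log K$ is necessary. As a consequence, the question of Personnat et al. has a negative answer even under arbitrarily weak dependence. Section 5 shows that, above $\beta_c$, bounded-degree networks are as hard as arbitrary priors, up to a constant in the exponent. By the type-feedback bound above, these hard games become easy when types are observed.

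**Related Works:** Conitzer and Sandholm (2006) studied the computation of optimal Bayesian commitments. Online learning with known types and action feedback goes back to Balcan et al. (2015), whose use of barycentric spanners (Awerbuch and Kleinberg, 2008) we adopt. Bernasconi et al. (2023) and Balcan et al. (2025) obtain $\sqrt T$ regret through linear bandits. With $n$ followers the dimension of that reduction is $K^n$. Bollini et al. (2026) prove an exponential lower bound when the follower's payoffs are unknown, whereas all payoffs are known here.

The uniqueness threshold separates easy from hard instances of approximate counting (Weitz, 2006; Sly, 2010; Sly and Sun, 2014). Our upper bound uses tools from that literature:

- the interpolation method of Barvinok (2016);
- the expansion over connected subgraphs of Patel and Regts (2017);
- the derivation of zero-freeness from contraction, developed for two-spin systems by Liu, Sinclair and Srivastava (2019) and Shao and Sun (2019).

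To handle $K$ types we use a recursion in the style of Gamarnik and Katz (2012). Storing a bit in the phase of a random regular graph, as our lower bound does, is an idea from Sly's reduction.

Hidden vertices are known to make graphical models computationally hard (Bogdanov, Mossel and Vadhan, 2008). Bresler et al. (2018) and Moitra, Mossel and Sandon (2021) use them to simulate parities, and our parity gate is a degree-three version of that idea. Risteski and Vuong (2026) prove a computational transition for learning to sample from Ising models. Our setting differs in that the learner chooses among many partial views of the model, and the obstruction is a lack of information.

## 2 Model

**Multi-Follower Bayesian Stackelberg Game:** We use the game of Personnat et al. The leader picks $x$ in the simplex $\mathcal X$ over $L$ actions. Follower $i\in[n]$ has a type $\theta_i\in\Theta=[K]$, where $K\ge2$, and an action set $\mathcal A$ of size $A$. The payoffs $u(x,\boldsymbol a)$ of the leader and $v_i(x,a_i,\theta_i)$ of follower $i$ lie in $[0,1]$ and are linear in $x$. Follower $i$ plays
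$$\mathrm{br}_i(\theta_i,x)\in\arg\max_a v_i(x,a,\theta_i).$$
Ties are broken by a known rule that depends only on $i$, $\theta_i$ and $x$. The function $u$ may depend on the action profile in any way.

**Definition 2.1 (Response distribution).** For a prior $D$ on $\Theta^n$, let $D_x$ be the law of $(\mathrm{br}_i(\theta_i,x))_{i\in[n]}$ when $\boldsymbol\theta\sim D$. Let $D_{x,S}$ be its marginal on $S\subseteq[n]$. The leader's value is $U_D(x)=\mathbb E_{\boldsymbol a\sim D_x}u(x,\boldsymbol a)$.

**Definition 2.2 (Networked priors).** Let $G=([n],E)$ be a simple graph. The class $\mathcal M(G,\beta)$ consists of the priors
$$D(\boldsymbol\theta)\propto\prod_i\lambda_i(\theta_i)\,\exp\Big(\sum_{ij\in E}\psi_{ij}(\theta_i,\theta_j)\Big),$$
where the $\lambda_i$ are arbitrary probability vectors and
$$|\psi_{ij}(p,q)+\psi_{ij}(p',q')-\psi_{ij}(p,q')-\psi_{ij}(p',q)|\le4\beta\quad\text{for all types }p,p',q,q'.\tag{1}$$

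Condition (1) bounds the conditional odds ratios of neighbors by $e^{4\beta}$. It holds whenever $|\psi_{ij}|\le\beta$. In particular, the class contains all Ising models with couplings in $[-\beta,\beta]$ and arbitrary fields. An edge may carry the zero interaction.

**Online Learning Model:** In round $t$ the leader chooses $x^t$, a fresh type profile is drawn from $D$, and the leader observes the followers' actions. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sup_xU_D(x)-U_D(x^t)\Big).$$

**Definition 2.3 (Learning time).** Fix a game and a class of priors. The learning time at accuracy $\varepsilon$ is the least $T_0\ge1$ such that, for every $T\ge T_0$, some algorithm has $\mathbb E\,\mathrm{Reg}(T)\le\varepsilon T$ under every prior in the class.

Let $\mathcal T(\varepsilon)$ be the largest learning time for $\mathcal M(G,\beta)$, over all games with $n$ followers and $K$ types and all $G$ of maximum degree at most $\Delta$. For an unknown network, define $\mathcal T^{\rm u}(\varepsilon)$ in the same way using the class $\bigcup_G\mathcal M(G,\beta)$.

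Throughout, $\Delta\ge3$ and $\beta>0$ are fixed, all networks have maximum degree at most $\Delta$, and $\rho=\tanh\beta$. Constants depend only on $\Delta$ and $\beta$ unless stated otherwise.

## 3 Response Distributions: A Local Perspective

Replace $\psi_{ij}(p,q)$ by $\psi_{ij}(p,q)-\psi_{ij}(p,1)-\psi_{ij}(1,q)+\psi_{ij}(1,1)$, and absorb the difference into $\lambda_i$ and $\lambda_j$. This preserves $D$ and (1), and gives $|\psi_{ij}|\le4\beta$. We use this normalization in this section and Appendix A. For complex $z$, put
$$Z(\lambda;z)=\mathbb E_{\boldsymbol\theta\sim\lambda_1\times\dots\times\lambda_n}\exp\Big(z\sum_{ij\in E}\psi_{ij}(\theta_i,\theta_j)\Big).$$

Fix $x$, and let $\Theta_i(a)=\{p:\mathrm{br}_i(p,x)=a\}$. Since there are no externalities, the type profiles that produce $\boldsymbol a$ form the product set $\prod_i\Theta_i(a_i)$. Let $\lambda_i^{\boldsymbol a}$ be $\lambda_i$ conditioned on $\Theta_i(a_i)$. On the support of $D_x$,
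$$D_x(\boldsymbol a)=\frac{Z(\lambda^{\boldsymbol a};1)}{Z(\lambda;1)}\prod_i\lambda_i(\Theta_i(a_i)).\tag{2}$$
The game therefore enters only through the vertex weights. We need estimates that are uniform in those weights.

**Lemma 3.1.** Let $\beta<\beta_c$. There is a constant $r\in(0,1]$ such that $Z(\lambda;z)\ne0$ for all $K,G,\psi,\lambda$ and all $z$ within distance $r$ of $[0,1]$.

**Lemma 3.2.** Let $\beta<\beta_c$. There are constants $C$ and $\omega\in(0,1)$ with the following property. For all $G$, $\psi$ and $k\ge1$ there are real functions $g_S$, indexed by the connected sets $S$ of at most $k$ vertices, such that for every $\lambda$,
$$\Big|\log Z(\lambda;1)-\sum_Sg_S\big((\lambda_i)_{i\in S}\big)\Big|\le Cn\omega^k\qquad\text{and}\qquad|g_S|\le C4^{|S|}.$$

By (2), the log-probability of an action profile is then close to a sum of local terms. The divergence between two response distributions is therefore controlled by their local marginals.

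**Theorem 3.3 (Local responses determine the joint response).** Let $\beta<\beta_c$. There are constants $C_1,C_2$ such that the following holds for all $\varepsilon\in(0,1/2]$, with
$$k=\lceil C_1\log(n/\varepsilon)\rceil,\qquad\delta=\big(\varepsilon/(nK)\big)^{C_2}.$$
Let $D\in\mathcal M(G,\beta)$, $D'\in\mathcal M(G',\beta)$ and $x\in\mathcal X$. Suppose that $d_{\rm TV}(D_{x,S},D'_{x,S})\le\delta$ for every $S$ of size at most $k$ that is connected in $G$ or in $G'$. Then $d_{\rm TV}(D_x,D'_x)\le\varepsilon$.

The proofs are in Appendix A. The theorem needs no identifiability assumption, and $D$ and $D'$ may be far apart as distributions over types.

## 4 Weak Dependence

### 4.1 Learning Algorithm and Upper Bounds

For $S\subseteq[n]$, a *query* is a pair $(x,B)$ with $B\subseteq\mathcal A^S$. Its vector in $\{0,1\}^{\Theta^S}$ indicates the type profiles on $S$ whose response to $x$ lies in $B$. The probability $D_{x,S}(B)$ is a linear function of this vector.

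There are finitely many query vectors. Among them, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every query vector is a combination of these at most $K^{|S|}$ vectors with coefficients in $[-1,1]$. Such a basis is a *barycentric spanner*.

**Algorithm 1: Local exploration.**

*Input:* a class $\mathcal F$ of priors, a family $\mathcal S$ of sets of size at most $k$, and $\delta,\varepsilon>0$.

1. Set $J=|\mathcal S|K^k$, $\xi=\delta/(2K^k)$ and $N=\lceil\xi^{-2}\log(2J/\varepsilon)\rceil$.
2. For each $S\in\mathcal S$ and each query $(x,B)$ in a spanner for $S$, play $x$ for $N$ rounds. Record the frequency of the event $\boldsymbol a_S\in B$.
3. Choose $D'\in\mathcal F$ whose probabilities match all recorded frequencies within $\xi$. If there is none, choose any $D'\in\mathcal F$.
4. In the remaining rounds, play an $\hat x$ with $U_{D'}(\hat x)\ge\sup_xU_{D'}(x)-\varepsilon$.

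**Theorem 4.1.** Let $\beta<\beta_c$. There is a constant $C$ such that, for every game, every $\varepsilon\in(0,1/2]$ and every $D\in\mathcal M(G,\beta)$, Algorithm 1 with suitable inputs satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le4\varepsilon T+\begin{cases}(n/\varepsilon)^{C\log K}&\text{if $G$ is known,}\\ (nK)^{C\log(n/\varepsilon)}&\text{if $G$ is unknown.}\end{cases}$$
For known $G$, tuning $\varepsilon$ gives $\mathbb E\,\mathrm{Reg}(T)\le5n\,T^{1-1/(1+C\log K)}$.

The proof is in Appendix B.1. The bounds do not involve $L$ or $A$. The exploration does not use $u$, so one data set serves every leader objective.

### 4.2 Lower Bound

The exponents in Theorem 4.1 have the right order, however weak the dependence is.

**Theorem 4.2.** For every $\beta>0$ there are constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $K\ge2$ and $\varepsilon\le1/10$,
$$\mathcal T(\varepsilon)\ge(n/\varepsilon)^{c\log K}\ \text{ if }\varepsilon\ge2^{-n},\qquad\mathcal T^{\rm u}(\varepsilon)\ge(nK)^{c\log(n/\varepsilon)}\ \text{ if }\varepsilon\ge2^{-\sqrt n}.$$
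Both bounds hold for games with $L\le nK$ and $A\le K$.

*Proof sketch.* Unresponsive followers create a faint parity bias on $s\approx\log(n/\varepsilon)$ bits. Each bit is hidden among $Q\ge\sqrt K$ options, and a commitment displays at most one option per bit. The leader sees pure noise unless all $s$ choices are right. Parallel copies amplify the bias to a payoff gap above $2\varepsilon$. Appendices B.2–B.4 give the full proof.

**Corollary 4.3.** For every $\beta>0$ and $\alpha<1$ there is a fixed $K$ for which regret $\mathrm{poly}(n,L,A)\,T^\alpha$ is impossible, even with a known network. In particular, $\mathrm{poly}(n,K,L)\sqrt T$ regret is impossible.

*Proof.* Choose $K$ with $c\log K>2/(1-\alpha)$, and take $\varepsilon=2^{-n}$. Such a regret bound would give the games of Theorem 4.2 a learning time of at most $(\mathrm{poly}(n)2^n)^{1/(1-\alpha)}$. For large $n$ this is less than $2^{cn\log K}$. ∎

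## 5 Strong Dependence

Above the threshold, even constant accuracy takes exponentially many rounds.

**Theorem 5.1.** Let $\beta>\beta_c$. There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $K\ge2$. There are a known network $G$ and a game with $L\le nK$ and $A\le K$ in which, for every $T$, every algorithm has
$$\sup_{D\in\mathcal M(G,\beta)}\mathbb E\,\mathrm{Reg}(T)\ge\tfrac13\min\{T,K^{cn}\}.$$

For $K=2$ the followers have two actions and the hard priors are Ising models.

The signal in Theorem 4.2 decays exponentially with the number of bits involved. Above $\beta_c$ this decay can be avoided, because a network can share one random bit among arbitrarily many vertices at a fixed strength.

**Lemma 5.2 (Wires).** Let $\beta>\beta_c$. There is a constant $b>0$ with the following property. For every $r\ge1$ there is a zero-field Ising model, with all couplings equal to $\beta$ on a simple graph of maximum degree at most $\Delta$, that has

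- $r$ vertices of degree at most one, called *terminals*, and
- a function $\phi(\sigma)\in\{\pm1\}$ of the spins with $\mathbb E[\phi(\sigma)\sigma_t]\ge b$ for every terminal $t$.

*Proof sketch of Theorem 5.1.* Take $\Theta(n)$ wires of constant size, and generate $d=\Theta(n)$ noisy parities of triples of wires. We choose the triples so that any $\kappa d$ parities are exactly uniform, for a constant $\kappa>0$. If there are many more parities than wires, the whole vector is nevertheless far from uniform. The leader is paid when the displayed vector passes a test for this non-uniformity.

Each parity is hidden among $\Theta(K)$ options. Unless the leader guesses more than $\kappa d$ options correctly in a single round, the observations carry no information. Such a guess succeeds with probability at most $K^{-\kappa d}$. Appendix C gives the full proof.

**Corollary 5.3 (Phase transition).** All entries of Table 1 hold.

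*Proof.* The lower bounds are Theorems 4.2 and 5.1, together with $\mathcal T^{\rm u}\ge\mathcal T$. For the upper bounds, run Algorithm 1 at accuracy $\varepsilon/5$. A regret bound $T_1+4\varepsilon T/5$ gives learning time at most $\lceil5T_1/\varepsilon\rceil$. Below $\beta_c$, apply Theorem 4.1. For any $\beta$, the inputs $\mathcal S=\{[n]\}$, $k=n$ and $\delta=\varepsilon/5$ give $T_1=K^{O(n)}$ by Lemma B.1. ∎

## 6 Discussion

For fixed $K$ and a known network, the learning time passes from polynomial to exponential at $\beta_c$, although the prior has $O(n)$ parameters on both sides. What changes is whether local statistics determine the joint response.

These results are worst-case over games and networks. Particular networks or objectives may remain easy above $\beta_c$, and our hard games use followers whose actions reveal nothing. The upper bounds count rounds only, since Steps 3 and 4 of Algorithm 1 are not efficient in general. We do not settle the case $\beta=\beta_c$ or the constants in the exponents.

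## A Appendix for Section 3

### A.1 Proof of Lemma 3.1

We use two standard facts.

**Fact A.1.** Suppose that distributions $\mu,\mu'$ have the same support and that $\mu/\mu'$ varies on it by a factor of at most $e^{4\beta}$. Then $d_{\rm TV}(\mu,\mu')\le\rho$.

*Proof.* Let $w=e^{2\beta}$. The ratio lies in an interval $[m,mw^2]$ and has mean one under $\mu'$. By convexity,
$$\mathbb E_{\mu'}(\mu/\mu'-1)_+\le\frac{(mw^2-1)(1-m)}{m(w^2-1)}=\frac{w^2+1-mw^2-1/m}{w^2-1}\le\frac{w-1}{w+1}=\rho.\qquad∎$$

**Fact A.2.** If $X$ is a complex random variable with $|X|\le s\le1/4$, then $\mathbb Ee^X=\exp(\mathbb EX+\zeta)$ with $|\zeta|\le3s^2$.

*Proof.* Let $w=\mathbb Ee^X-1$. Then $|w-\mathbb EX|\le s^2$ and $|w|\le5s/4$. Also $|\log(1+w)-w|\le|w|^2\le2s^2$. ∎

Set
$$\gamma=\frac1{25}\Big(\frac1{\Delta-1}-\rho\Big)\in(0,1/50],\qquad r=\min\{1,\gamma^2/(8\beta)\}.$$
Fix $t\in[0,1]$ and $z$ with $|z-t|\le r$.

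For the induction we allow *stubs*. A stub at vertex $i$ adds a term $f(\theta_i)$, with $|f|\le4\beta$, to the sum that multiplies $z$. An *instance* $H$ is a network with stubs in which every vertex has at most $\Delta$ edges and stubs in total. Call this total $\deg_H$. Let $Z_H(z)$ be the corresponding expectation, and let $Z_H^{v,p}(z)$ be the same expectation with $\theta_v$ fixed to $p$. Both are positive at real arguments. Put
$$Y_H=\frac{Z_H(z)}{Z_H(t)},\qquad Y_H^{v,p}=\frac{Z_H^{v,p}(z)}{Z_H^{v,p}(t)}.$$

We prove two statements by induction on the number of vertices.

1. $Y_H\ne0$.
2. For all $v,p,p'$, we have $Y_H^{v,p}\ne0$ and $Y_H^{v,p}/Y_H^{v,p'}=e^\zeta$ for some $|\zeta|\le\gamma\deg_H(v)/(\Delta-1)$.

Both hold for the empty instance.

*Proof of statement 2.* Let $l_1,\dots,l_m$ be the neighbors of $v$. For $0\le h\le m$, form $H_h$ by deleting $v$ and replacing each edge $vl_j$ with a stub at $l_j$. This stub is $\psi_{vl_j}(p,\cdot)$ for $j\le h$ and $\psi_{vl_j}(p',\cdot)$ for $j>h$. With sums taken over the stubs $f$ at $v$,
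$$Y_H^{v,p}=e^{(z-t)\sum_ff(p)}\,Y_{H_m},\qquad Y_H^{v,p'}=e^{(z-t)\sum_ff(p')}\,Y_{H_0}.$$
Both are nonzero by induction. Each stub at $v$ contributes at most $8\beta r\le\gamma^2\le\gamma/(\Delta-1)$ to $|\zeta|$. It remains to show that each $Y_{H_h}/Y_{H_{h-1}}$ has a logarithm of modulus at most $\gamma/(\Delta-1)$.

Write $l=l_h$ and $\psi=\psi_{vl}$. Let $I$ be $H_h$ without the stub that replaced $vl$, so that $\deg_I(l)\le\Delta-1$. By induction, $Y_I^{l,q}=Y_I^{l,1}e^{\zeta_q}$ with $|\zeta_q|\le\gamma$. Induction also shows that $\zeta_q-\zeta_{q'}$ is congruent modulo $2\pi i$ to a number of modulus at most $\gamma$. Since $3\gamma<2\pi$, we get $|\zeta_q-\zeta_{q'}|\le\gamma$.

Define the distribution $\mu_p(q)\propto\lambda_l(q)e^{t\psi(p,q)}Z_I^{l,q}(t)$. Summing over the type of $l$ gives
$$Y_{H_h}=Y_I^{l,1}\;\mathbb E_{q\sim\mu_p}\exp\big(\zeta_q+(z-t)\psi(p,q)\big).$$
The same identity holds for $Y_{H_{h-1}}$ with $p'$ in place of $p$.

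By (1) and Fact A.1, $d_{\rm TV}(\mu_p,\mu_{p'})\le\rho$. Coupling the two distributions gives $|\mathbb E_{\mu_p}\zeta_q-\mathbb E_{\mu_{p'}}\zeta_q|\le\rho\gamma$. Now apply Fact A.2 twice with $s=2\gamma$. The ratio has a logarithm of modulus at most
$$\rho\gamma+8\beta r+24\gamma^2\le\gamma(\rho+25\gamma)=\frac\gamma{\Delta-1}.$$

*Proof of statement 1.* We have $Z_H(z)=\sum_p\lambda_v(p)Z_H^{v,p}(t)Y_H^{v,p}$. By statement 2, each $Y_H^{v,p}/Y_H^{v,1}$ has argument at most $2\gamma<\pi/2$ in absolute value. Hence $Z_H(z)/Y_H^{v,1}$ has positive real part.

Statement 1 for instances without stubs is the lemma. ∎

### A.2 Proof of Lemma 3.2

Let $\Omega$ be the open $r$-neighborhood of $[0,1]$. Fix a conformal bijection $\varphi$ from the unit disc to $\Omega$ with $\varphi(0)=0$. Put $w_0=\varphi^{-1}(1)$ and $\omega=|w_0|\in(0,1)$.

For $U\subseteq[n]$, let $Z_U(z)$ be the partition function of the subgraph induced by $U$. By Lemma 3.1, $F^U=\log Z_U\circ\varphi$ has a holomorphic branch with $F^U(0)=0$. Write $F^U(w)=\sum_{j\ge1}F^U_jw^j$.

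Since $|z|\le2$ on $\Omega$, we have $\operatorname{Re}F^U\le4\beta\Delta|U|$. Carathéodory's coefficient inequality then gives $|F^U_j|\le8\beta\Delta|U|$. Define
$$\Phi(U)=\operatorname{Re}\sum_{j=1}^{k-1}F^U_jw_0^j,\qquad C=\frac{8\beta\Delta}{1-\omega}.$$
Then $|\Phi(U)|\le C|U|$ and $|\log Z(\lambda;1)-\Phi([n])|\le Cn\omega^k$.

The number $\Phi(U)$ is a linear combination of the first $k-1$ derivatives of $\log Z_U$ at zero, with coefficients that depend only on $\varphi$ and $k$. The $j$th derivative is
$$\sum_{e_1,\dots,e_j}\operatorname{cum}(\psi_{e_1},\dots,\psi_{e_j}).$$
Here the sum is over sequences of edges inside $U$, and the joint cumulants are taken under $\prod_i\lambda_i$.

A joint cumulant vanishes if its arguments split into two nonempty independent families. So a term is nonzero only if its edges form a connected graph. The vertex set $S$ of that graph has size at most $j+1\le k$, and the term depends on $\lambda$ only through $(\lambda_i)_{i\in S}$.

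Grouping the terms by $S$ gives $\Phi(U)=\sum_{S\subseteq U}g_S$. The function $g_S$ does not depend on $U$, and it vanishes unless $S$ is connected and $|S|\le k$. By Möbius inversion, $g_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\Phi(U)$. Therefore $|g_S|\le C|S|2^{|S|}\le C4^{|S|}$. ∎

### A.3 Proof of Theorem 3.3

A connected set of size $s$ is the vertex set of a walk of length $2s-2$. Each network therefore has at most $n\Delta^{2k}$ connected sets of size at most $k$.

*Smoothing.* Put $\alpha=\delta e^{-8\beta\Delta}/n$. Replace each $\lambda_i$ by $(1-\alpha)\lambda_i+\alpha/K$, one vertex at a time. Any change of a single $\lambda_i$ changes $Z(\lambda;1)$ by a factor of at most $e^{8\beta\Delta}$. So each replacement mixes the current prior with another distribution, which receives weight at most $\alpha e^{8\beta\Delta}$. In total, $D$ moves by at most $\delta$ in total variation. Do the same to $D'$.

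Let $P,P'$ be the response distributions of the smoothed priors at $x$. They have the same support. Their marginals are $3\delta$-close on every set in the hypothesis.

*Bounding the divergence.* Pinsker's inequality, applied in both directions, gives
$$4\,d_{\rm TV}(P,P')^2\le\sum_{\boldsymbol a}\big(P(\boldsymbol a)-P'(\boldsymbol a)\big)\big(\log P(\boldsymbol a)-\log P'(\boldsymbol a)\big).$$
By (2) and Lemma 3.2, each of $\log P$ and $\log P'$ is a sum of

- a constant;
- $n$ functions of one action, each bounded by $\log(K/\alpha)$;
- at most $n\Delta^{2k}$ functions of $\boldsymbol a_S$, with $S$ as in the hypothesis, each bounded by $C4^k$;
- a remainder bounded by $Cn\omega^k$.

The constants contribute nothing. A function of $\boldsymbol a_S$ that is bounded by $M$ contributes at most $6\delta M$. Hence
$$4\,d_{\rm TV}(P,P')^2\le12\delta n\big(\log(K/\alpha)+C(2\Delta)^{2k}\big)+4Cn\omega^k.$$

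Recall that $n/\varepsilon\ge2$. Choose $C_1$ so that the last term is at most $\varepsilon^2/2$. Then $(2\Delta)^{2k}=(n/\varepsilon)^{O(1)}$, so a large enough $C_2$ makes the first term at most $\varepsilon^2/2$ and gives $\delta\le\varepsilon/4$. Thus $d_{\rm TV}(D_x,D'_x)\le\varepsilon/2+2\delta\le\varepsilon$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 4.1

**Lemma B.1.** Let $\varepsilon\le1/2$. Suppose that, for all $D,D'\in\mathcal F$ and all $x$,
$$\max_{S\in\mathcal S}d_{\rm TV}(D_{x,S},D'_{x,S})\le\delta\quad\Longrightarrow\quad d_{\rm TV}(D_x,D'_x)\le\varepsilon.$$
Then Algorithm 1 has expected regret at most $JN+4\varepsilon T$ under every $D\in\mathcal F$.

*Proof.* Exploration takes at most $JN$ rounds. By Hoeffding's inequality, all recorded frequencies are within $\xi$ of their means, except with probability $2Je^{-2N\xi^2}\le\varepsilon$.

On this event $D$ is feasible in Step 3, so $D$ and $D'$ differ by at most $2\xi$ on each spanner query. By the spanner property they differ by at most $2\xi K^k=\delta$ on every query for every $S\in\mathcal S$. The hypothesis gives $|U_D(x)-U_{D'}(x)|\le\varepsilon$ for all $x$, so $\hat x$ loses at most $3\varepsilon$ per round. The failure event adds at most $\varepsilon T$. ∎

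Take $k$ and $\delta$ from Theorem 3.3.

For known $G$, let $\mathcal F=\mathcal M(G,\beta)$, and let $\mathcal S$ consist of the connected sets of size at most $k$. Then $J\le n\Delta^{2k}K^k$. Each of $J$, $K^k$ and $1/\delta$ is at most $(n/\varepsilon)^{O(\log K)}$, and so is $JN$.

For unknown $G$, let $\mathcal F=\bigcup_G\mathcal M(G,\beta)$, and let $\mathcal S$ consist of all nonempty sets of size at most $k$. Then $J\le(nK)^k$ and $JN\le(nK)^{O(\log(n/\varepsilon))}$.

In both cases Theorem 3.3 supplies the hypothesis of Lemma B.1.

For the last claim, put $p=C\log K$ and $\varepsilon=nT^{-1/(p+1)}$. If $\varepsilon\le1/2$, the bound is $(1+4n)T^{p/(p+1)}$. Otherwise $T\le2nT^{p/(p+1)}$, and the claim is trivial. ∎

### B.2 A Parity Gate

A *spin network* has variables $\sigma_i\in\{\pm1\}$ and weight $\exp(\sum h_i\sigma_i+\sum J_{ij}\sigma_i\sigma_j)$, where $|J_{ij}|\le\beta$. We realize each spin as a follower whose $\lambda_i$ is supported on two types. We often use the identity $e^{\beta\sigma\sigma'}\propto1+\rho\sigma\sigma'$.

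**Lemma B.2.** For every $\beta>0$ there is $\eta\in(0,1)$ with the following property. For every $s\ge3$ and either choice of sign, there is a spin network of maximum degree three with $s$ *ports* and at most $8s$ other vertices. The ports have degree one and no field. Summing over the other spins leaves a weight proportional to
$$1\pm\eta^{s-2}\sigma_1\cdots\sigma_s.$$

*Proof.* First let $s=3$. Take three spins $a_1,a_2,a_3$, with elementary symmetric polynomials $e_1,e_2,e_3$.

Join all three, with coupling $J$, to a hub that has field $1$. Summing over the hub gives
$$2\cosh(1+Je_1)=\exp(c_0+c_1e_1+c_2e_2+c_3e_3).$$
With $f=\log\cosh$, Taylor expansion gives $c_2=f''(1)J^2+O(J^3)$ and $c_3=f'''(1)J^3+O(J^4)$. So $c_2>0$ and $c_3\ne0$ for small $J>0$.

To cancel $c_2$, add a zero-field triangle with couplings $-J'$, and join its $i$th vertex to $a_i$ with coupling $\beta$. Put $y=-\tanh J'$. Summing over the triangle gives a weight proportional to
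$$1+\rho^2\,\frac{y+y^2}{1+y^3}\,e_2.$$
Since $e_2$ takes only the values $3$ and $-1$, this is proportional to $\exp(c(J')e_2)$. The function $c$ is continuous, with $c(0)=0$ and $c(\beta)<0$. Choose $J\le\beta$ small enough that also $c_2<-c(\beta)$. Then choose $J'\in(0,\beta)$ with $c(J')=-c_2$.

Give each $a_i$ the field $-c_1$. The remaining weight is proportional to $1+\tanh(c_3)a_1a_2a_3$. Finally, join $a_i$ to a port $\sigma_i$ with coupling $\pm\beta$. Summing over the $a_i$ gives $1\pm\eta\sigma_1\sigma_2\sigma_3$ with $\eta=\rho^3|\tanh c_3|$, and either sign can be obtained. There are seven vertices besides the ports, each of degree three.

For larger $s$, chain $s-2$ such gates by identifying ports. Use $\sum_{\sigma=\pm1}(1+X\sigma)(1+X'\sigma)=2(1+XX')$ at each junction. ∎

### B.3 Hiding a Spin among Options

Both lower bounds use the following construction.

**Sites.** Let $\mathbb F=\mathbb F_2^{\lfloor\log_2K\rfloor}$. A *site* consists of $M$ followers whose $\lambda_i$ are uniform on $\mathbb F$. Any remaining types have weight zero and are treated as the type $0\in\mathbb F$. Each follower in a site is joined to one spin of a spin network, called its *anchor*.

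An *option* is a pair $o=(\mu,w)$ with $\mu\in[M]$ and $w\in\mathbb F\setminus\{0\}$. Its value is $\chi_o=(-1)^{\langle w,\theta_\mu\rangle}$. The number of options is
$$Q=M(|\mathbb F|-1)\in[MK/3,\,MK].$$
To *plant* the option $o=(\mu,w)$, put the interaction $\beta\sigma\chi_o$ between follower $\mu$ and its anchor $\sigma$. Put zero on the other edges of the site.

Since $\chi_o$ is balanced, planting leaves the law of the spins unchanged. Given the spins, different sites are independent. By orthogonality of characters,
$$\mathbb E[\chi_o\mid\text{spins}]=\rho\sigma,\qquad\mathbb E[\chi_{o'}\mid\text{spins}]=0\quad\text{for }o'\ne o.\tag{3}$$

Each site is assigned a *position* $j\in[d]$. For $V\in[Q]^d$, let $D^V$ be the prior that plants $V_j$ in every site at position $j$.

**Follower payoffs.** The leader's actions are the pairs $(j,o)$, so $L=dQ$. Define
$$m_{j,o}(x)=x(j,o)-\sum_{o'\ne o}x(j,o')-\frac1{2d}.$$
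For distinct $o,o'$ we have $m_{j,o}+m_{j,o'}<0$. So at most one option at each position has $m_{j,o}(x)\ge0$. We say that $x$ *selects* that option.

Every follower has the action set $\mathbb F$, so $A\le K$. Followers outside the sites have the strictly dominant action $0$. Follower $\mu$ of a site at position $j$ receives

- $0$ from the action $0$;
- $m_{j,(\mu,w)}(x)$ from an action $w\ne0$ with $\langle w,\theta_\mu\rangle=1$;
- $-1$ from any other action.

These payoffs are affine in $x$, hence linear on the simplex. The map $v\mapsto(v+2)/3$ moves them into $[0,1]$. An indifferent follower takes the nonzero action.

Define the *output* $y$ of a site to be $-1$ if one of its followers takes a nonzero action, and $+1$ otherwise. Then $y=\chi_o$ if $x$ selects $o$ at the site's position. If $x$ selects nothing there, then $y=+1$. The action profile is a function of $x$ and the outputs.

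The strategy $x_V$ that puts mass $1/d$ on each $(j,V_j)$ selects $V$. Every position will have at least one site, so $L\le dMK\le nK$.

**Lemma B.3.** Let $V$ be uniform on $[Q]^d$. Suppose that each $x$ has a set $\mathrm{Hit}(x)$ with $\Pr[V\in\mathrm{Hit}(x)]\le p$ and a distribution $N_x$ such that, for all $V\notin\mathrm{Hit}(x)$,
$$D^V_x=N_x\qquad\text{and}\qquad U_{D^V}(x)\le U_{D^V}(x_V)-\gamma.$$
Then every algorithm has expected regret at least $\frac\gamma2\min\{T,\lfloor1/(2p)\rfloor\}$ under some $D^V$. If $\gamma>2\varepsilon$, the learning time at accuracy $\varepsilon$ is at least $1/(2p)$.

*Proof.* Let $T'=\min\{T,\lfloor1/(2p)\rfloor\}$. Run the algorithm with feedback drawn from $N_{x^t}$. Its strategies are then independent of $V$. With probability at least $1-pT'\ge1/2$, we have $V\notin\mathrm{Hit}(x^t)$ for all $t\le T'$.

This run can be coupled with the true run so that the two choose the same strategies up to and including the first hit. If there is no hit, the true run loses at least $\gamma T'$. Regret in every round is nonnegative, which proves the first claim. The second follows by taking $T=\lfloor1/(2p)\rfloor$, and is trivial if this number is zero. ∎

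### B.4 Proof of Theorem 4.2

**Construction.** Take $s\ge3$ positions and an odd number $B\ge5$ of independent copies of the gate $1-\eta^{s-2}\sigma_1\cdots\sigma_s$. In each copy, the port $\sigma_j$ anchors all followers of one site at position $j$. This uses at most $(9+M)sB$ followers. Add isolated followers to reach $n$.

For a known network take $M=2$. Then all degrees are at most three, and $Q\ge\sqrt K$. For an unknown network take $M=\lfloor n^{1/4}\rfloor$, and keep only the planted edge of each site in $G$. Then all degrees are again at most three, and $Q\ge(nK)^{1/5}$ for large $n$.

The leader receives $1$ if the product of the $s$ outputs is $-1$ in a majority of the copies, and $0$ otherwise.

**Strategies that miss.** Let $\mathrm{Hit}(x)$ be the set of $V$ that $x$ selects at every position, so that $p=Q^{-s}$. Suppose that $V\notin\mathrm{Hit}(x)$. Consider a nonempty set of outputs at selected positions in one copy. Either one of them uses an unplanted option, or they involve a proper subset of the ports. Every proper subset of the ports is uniform. In both cases, (3) shows that the product of these outputs has mean zero.

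The selected outputs are therefore independent and uniform, which defines $N_x$. In each copy the product of all outputs is either uniform or identically $+1$. Hence $U_{D^V}(x)\le1/2$.

**The planted strategy.** Under $x_V$, the product in each copy is $-1$ with probability $(1+\zeta)/2$, where $\zeta=\rho^s\eta^{s-2}\ge(\rho\eta)^s$. Let
$$h(\zeta)=\Pr\big[\mathrm{Bin}(B,\tfrac{1+\zeta}2)>B/2\big]-\tfrac12.$$
We have $h(0)=0$. The derivative of $h$ is a positive multiple of $(1-\zeta^2)^{(B-1)/2}$, so $h$ is increasing and concave on $[0,1]$. Hoeffding's inequality gives $h(2/\sqrt B)\ge1/2-e^{-2}>1/3$. Thus
$$h(\zeta)\ge\tfrac13\min\{1,\zeta\sqrt B/2\}.$$
Since $\varepsilon\le1/10$, this exceeds $2\varepsilon$ whenever $\zeta\sqrt B\ge20\varepsilon$.

**Parameters.** Take $s=\lfloor c_0\log(n/\varepsilon)\rfloor$, and let $B$ be the largest odd integer at most $n/((9+M)s)$. The assumed ranges of $\varepsilon$ give $s\le2c_0n$ for a known network and $s\le2c_0\sqrt n$ for an unknown one.

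For a small constant $c_0$ and large $n$, in both cases we have $s\ge3$, $B\ge5$ and $B\ge\sqrt n/(22s)$. Using $\sqrt s\le2^s$,
$$\frac{\zeta\sqrt B}{20\varepsilon}\ge\frac{(n/\varepsilon)^{1/4}(\rho\eta/2)^s}{100}\ge\frac{(n/\varepsilon)^{1/8}}{100}\ge1.$$
By Lemma B.3 the learning time is at least $Q^s/2$. The two lower bounds on $Q$ give the two claims. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 5.2

Ordering of the Ising model on random regular graphs is well known (see Montanari, Mossel and Sly, 2012). We give a direct proof of the form we need, using the classical Gaussian representation of a sum over pairings.

Let $N,R\ge2$ be even. Take $N$ inner vertices with $\Delta$ half-edges each, and $R$ outer vertices with one half-edge each. There are $H=\Delta N+R$ half-edges. Write $\sigma_h$ for the spin of the vertex that carries $h$. Define a joint law on perfect matchings $\pi$ of the half-edges and on spins by
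$$\nu(\pi,\sigma)\propto\prod_{\{h,h'\}\in\pi}(1+\rho\sigma_h\sigma_{h'}).$$
Given $\pi$, the spins follow the zero-field Ising model with coupling $\beta$ on the resulting multigraph. Let $\tau_1,\dots,\tau_R$ be the outer spins, and put $Y=(\frac1R\sum_t\tau_t)^2$.

**Step 1: the outer spins are correlated.** Let $g_0,g_1$ be independent standard Gaussians. Wick's formula gives
$$\sum_\pi\prod_{\{h,h'\}\in\pi}(1+\rho\sigma_h\sigma_{h'})=\mathbb E\prod_h(g_0+\sqrt\rho\,\sigma_hg_1).$$
Sum over the inner spins and pass to polar coordinates. The law of $\tau$ is proportional to
$$\int_0^{2\pi}F(\alpha)^N\prod_t(\cos\alpha+\sqrt\rho\,\tau_t\sin\alpha)\,d\alpha,$$
where
$$F(\alpha)=(\cos\alpha+\sqrt\rho\sin\alpha)^\Delta+(\cos\alpha-\sqrt\rho\sin\alpha)^\Delta.$$
Since $N$ and $R$ are even, $F^N\cos^{R-2}\alpha\,d\alpha$ can be normalized to a probability measure $m_N$. Then
$$\mathbb E_\nu[\tau_1\tau_2]=\rho\,\frac{\int\sin^2\alpha\,dm_N}{\int\cos^2\alpha\,dm_N}\ge\rho\int\sin^2\alpha\,dm_N.$$

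We have $F(0)=|F(\pi)|=2$, $F'(0)=0$ and
$$F''(0)=2\Delta\big((\Delta-1)\rho-1\big)>0.$$
This is the only place where we use $\beta>\beta_c$. It follows that $\max|F|>2$. So there is a constant $s_0>0$ such that $|F|$ stays bounded away from its maximum on the set $\{|\sin\alpha|\le s_0\}$.

Every nonempty open set has positive $\cos^{R-2}\alpha\,d\alpha$ measure. Hence $m_N(|\sin\alpha|\le s_0)\to0$ as $N\to\infty$ with $R$ fixed. For large $N$, symmetry among the outer vertices gives
$$\mathbb E_\nu Y\ge c_1:=\rho s_0^2/2.$$
The constant $c_1$ does not depend on $R$.

**Step 2: passing to a simple graph.** Put $\Gamma=(1+\rho)/(1-\rho)$, and fix $\sigma$. Exchanging two half-edges $h',h''$ maps the matchings that contain $\{h,h'\}$ bijectively to those that contain $\{h,h''\}$. It changes the weight by a factor of at most $\Gamma^2$. So a given pair belongs to $\pi$ with probability at most $\Gamma^2/(H-1)$. Conditionally on this, a given disjoint pair belongs to $\pi$ with probability at most $\Gamma^2/(H-3)$.

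Let $X$ be the number of pairs of parallel edges between distinct vertices. Since $H-3\ge N$,
$$\mathbb E_\nu X\le\frac{N^2\Delta^4\Gamma^4}{(H-1)(H-3)}\le C_0:=\Delta^4\Gamma^4.$$
By Markov's inequality and $Y\le1$, we have $\mathbb E_\nu[Y\mathbf 1\{X\le2C_0/c_1\}]\ge c_1/2$. Some matching $\pi$ therefore has both $X\le2C_0/c_1$ and $\mathbb E[Y\mid\pi]\ge c_1/2$.

Delete its loops, which leaves the law of the spins unchanged. Delete at most $X$ more edges to make the graph simple. Each such deletion multiplies every probability by at least $1/\Gamma$. In the resulting Ising model,
$$\mathbb EY\ge c_2:=\tfrac{c_1}2\,\Gamma^{-2C_0/c_1}.$$

**Step 3: choosing terminals.** Let $\phi$ be the sign of $\sum_t\tau_t$, with value $+1$ at zero. Then
$$\frac1R\sum_t\mathbb E[\phi\tau_t]=\mathbb E\sqrt Y\ge\mathbb EY\ge c_2.$$
So at least $c_2R/2$ outer vertices satisfy $\mathbb E[\phi\tau_t]\ge b:=c_2/2$. Take $R\ge2r/c_2$, and choose $r$ of these vertices as terminals. ∎

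### C.2 Choosing the Triples

The next lemma is the linear distance of Gallager's (1963) codes. We include its short proof.

**Lemma C.1.** Let $\Lambda\ge1$ be an integer and $\kappa=(2e)^{-2}(6\Lambda)^{-3}$. Let $m$ be a multiple of three and $d=\Lambda m$. There are three-element sets $I_1,\dots,I_d\subseteq[m]$ such that

- every element of $[m]$ lies in exactly $3\Lambda$ of them;
- for every nonempty $S\subseteq[d]$ with $|S|\le\kappa d$, some element lies in an odd number of the sets $I_j$, $j\in S$.

*Proof.* Draw three independent uniform partitions of $[d]$ into $m/3$ groups of size $3\Lambda$. Identify the groups with $[m]$, and let $I_j$ consist of the three groups that contain $j$.

Suppose that a set $S$ of size $s\le\kappa d$ meets every group in an even number of points. Then, for each partition, $S$ has a perfect matching whose pairs lie inside groups. There are at most $s^{s/2}$ perfect matchings of $S$. Each lies inside the groups of one partition with probability at most $(6\Lambda/d)^{s/2}$. So the probability that any such $S$ exists is at most
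$$\sum_{2\le s\le\kappa d}\Big(\frac{ed}s\Big)^s\Big(\frac{6\Lambda s}d\Big)^{3s/2}\le\sum_{s\ge2}2^{-s}<1.\qquad∎$$

### C.3 Proof of Theorem 5.1

Take $b$ from Lemma 5.2 and $\eta$ from Lemma B.2. Define, in this order,
$$\vartheta=\rho\eta^2b^3,\qquad\Lambda=\lceil64/\vartheta^2\rceil,\qquad\kappa=(2e)^{-2}(6\Lambda)^{-3},\qquad M=\lceil3e/\kappa\rceil,\qquad r=3\Lambda M.$$
This order is legitimate because $b$ does not depend on $r$. None of these constants depends on $K$, and $Q\ge eK/\kappa$.

**Construction.** Take $m$ disjoint copies of a wire with $r$ terminals, and the triples $I_1,\dots,I_d$ of Lemma C.1. There is one site at each position $j\in[d]$. For each $j$ and each $\mu\in[M]$:

1. Take a new spin $\sigma_{j,\mu}$, and an unused terminal from each of the three wires in $I_j$.
2. Join these four spins by the four-port gate of Lemma B.2, with the positive sign.
3. Make $\sigma_{j,\mu}$ the anchor of follower $\mu$ of the site at position $j$.

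Terminals and anchors have degree at most two, so the network has maximum degree at most $\Delta$. It does not depend on $V$. It has at most $C_3m$ vertices, for a constant $C_3$. Let $m$ be the largest multiple of three with $C_3m\le n$, and add isolated followers. Then $d=\Theta(n)$.

Summing a gate's weight over its anchor gives a constant. Under $D^V$ the wires are therefore independent and keep their original laws. Given the wires, the sites are independent. By (3), the planted option at position $j$ has conditional mean $\rho\eta^2\tau\tau'\tau''$, where $\tau,\tau',\tau''$ are the three terminals of its gate. Every other option has conditional mean zero.

For $z\in\{\pm1\}^m$ write $z_{I_j}=\prod_{i\in I_j}z_i$. Let $y_1,\dots,y_d$ be the outputs. The leader's payoff is
$$u=\mathbf 1\Big\{\max_z\sum_{j=1}^dy_j(z_{I_j}-1)\ge\vartheta d/2\Big\}.$$
This payoff can only increase when a follower switches to a nonzero action. Our tie-breaking rule is therefore the one that favors the leader.

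**Strategies that miss reveal nothing.** Let $\mathrm{Hit}(x)$ be the set of $V$ such that $x$ selects $V_j$ at more than $\kappa d$ positions. With $k=\lfloor\kappa d\rfloor+1$,
$$\Pr[V\in\mathrm{Hit}(x)]\le\binom dkQ^{-k}\le\Big(\frac e{\kappa Q}\Big)^k\le K^{-\kappa d}.$$

Let $V\notin\mathrm{Hit}(x)$, and let $S$ be a nonempty set of positions at which $x$ selects an option. We claim that $\mathbb E\prod_{j\in S}y_j=0$.

If some option selected in $S$ is unplanted, this follows by conditioning on the wires. Otherwise $|S|\le\kappa d$. The expectation is then $(\rho\eta^2)^{|S|}$ times a product of terminal moments, one for each wire. By Lemma C.1, one of these moments has odd order. It vanishes because the wire has no field.

The selected outputs are thus independent and uniform, and the other outputs equal $+1$. This defines a response distribution $N_x$ that does not depend on $V$.

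**Strategies that miss earn little.** Fix $z$. The coefficients $z_{I_j}-1$ lie in $\{0,-2\}$, so unselected positions contribute at most zero to the sum. Under $N_x$, Hoeffding's inequality bounds the probability that the sum reaches $\vartheta d/2$ by $e^{-\vartheta^2d/32}$. A union bound over the $2^{d/\Lambda}$ choices of $z$ gives
$$U_{D^V}(x)\le e^{-\vartheta^2d/64}\qquad\text{for }V\notin\mathrm{Hit}(x).$$

**The planted strategy earns almost one.** Under $x_V$, let $z_i$ be the value of $\phi$ on wire $i$. Then $\mathbb Ey_j=0$. By independence of the wires, $\mathbb E[y_jz_{I_j}]\ge\rho\eta^2b^3=\vartheta$. The sum $\sum_jy_j(z_{I_j}-1)$ therefore has mean at least $\vartheta d$.

Its terms are bounded by two in absolute value, and terms with disjoint triples are independent. Each triple meets at most $9\Lambda$ triples, including itself. So the variance is at most $36\Lambda d$. By Chebyshev's inequality,
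$$U_{D^V}(x_V)\ge1-\frac{144\Lambda}{\vartheta^2d}.$$

**Conclusion.** For large $n$, Lemma B.3 applies with $\gamma=4/5$ and $p=K^{-\kappa d}$. Every algorithm has expected regret at least
$$\tfrac25\min\big\{T,\lfloor K^{\kappa d}/2\rfloor\big\}$$
under some $D^V\in\mathcal M(G,\beta)$. Since $d=\Theta(n)$, this is at least $\frac13\min\{T,K^{cn}\}$ for a constant $c>0$ and all large $n$. ∎
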